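# On localized explosions of positive systems on undirected hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected graph, an unstable linear positive system grows at every node, in proportion to the Perron eigenvector. On a $k$-uniform hypergraph with $k\ge3$, the corresponding tensor system can diverge in finite time. In this paper, we ask which nodes take part in such an *explosion*. We consider the adjacency tensor of a connected undirected hypergraph with arbitrary positive weights, together with a linear Metzler term and a nonnegative constant input. We show that there is a critical degree
$$d_k=3k-4+2\sqrt{2(k-1)(k-2)},\qquad d_3=9.$$
If all degrees are below $d_k$, almost every explosion is exponentially localized around one node, uniformly in the weights and in the size of the network. For every degree bound $d\ge d_k$, there are arbitrarily large hypergraphs on which an open set of solutions explodes equally at all nodes. For $k\ge4$, on hypertrees and on hypergraphs of subcritical degree without short cycles, almost every explosion takes place on exactly one hyperedge and leaves all other nodes bounded. Finally, we add diagonal feedback and find the least fraction of the supplied power that it must remove, in the large-network limit, to make a spread-out explosion stable below the critical degree.

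**Index Terms:** Hypergraphs, Metzler tensors, Positive systems, Finite-time divergence, Z-eigenvectors, Centrality, Ramanujan graphs

## I. Introduction

Group interactions in ecology, epidemics and chemical kinetics lead to polynomial systems on hypergraphs [1]. Cui, Zhang, Jardón-Kojakhmetov and Cao [2] studied the cooperative case $\dot x=Ax^{k-1}$, where $A$ is an irreducible Metzler tensor. They showed that a negative Perron H-eigenvalue gives global stability, whereas a positive one gives divergence in finite time when $k>2$. Further stability criteria appear in [3]. The divergence proof in [2] bounds $\min_i x_i/\delta_i$ from below, where $\delta$ is the H-eigenvector centrality of [4]. This suggests that the whole network diverges, as it does on a graph. However, the solution may cease to exist long before this lower bound becomes large. It is therefore natural to ask *which nodes actually diverge*.

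Several earlier works touch on this question. Orthogonally decomposable systems are solved explicitly in [5]. Homogeneous gradient flows that diverge are known to converge in direction to a critical point on the sphere [6], which here is a Z-eigenvector. The stability of Z-eigenvectors is studied in [7]. Benson [4] computes the positive Z-eigenvectors of sunflowers and gives a hypergraph with an unstable one, and Nikiforov [8] shows that maximizers of hypergraph polynomials can have zero entries. Localization is also known for lattice equations with on-site sources [9] and for reinforced urns on graphs [10]. We know of no earlier result that locates the explosion on a general class of hypergraphs, or that relates its extent to the degree.

Our answer links the question to spectral expansion. The degree limits expansion through the Alon–Boppana bound [11], which has versions for regular hypergraphs [12] and weighted graphs [13], [14]. Ramanujan graphs attain that limit [15]. We show that a stable explosion defines a random walk whose second eigenvalue is at most $1/(k-1)$. The critical degree is the point at which this value meets the Alon–Boppana bound.

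This paper makes four contributions. They concern connected undirected hypergraphs, and the first three assume that the tensor has zero diagonal. Firstly, we classify almost all explosions on hypertrees: they occupy one hyperedge if $k\ge4$, and their limiting direction is supported on a sunflower if $k=3$ (Theorem 2). Secondly, we prove exponential localization below the degree $d_k$ and show that this threshold is sharp (Theorems 3 and 5). Thirdly, below the threshold and with few short cycles, almost every explosion involves only a bounded number of nodes; for $k=3$ this requires a diagonal linear term (Theorem 4). This yields a transition in random regular hypergraphs. Fourthly, we determine how much power diagonal feedback must remove to overcome localization (Theorem 6).

*Notation:* $\|\cdot\|$ is the Euclidean norm, and vector inequalities are component-wise. The all-one vector is $\mathbf 1$, and $\mathbf 1_D$ is the indicator vector of a set $D$. We write $x^D=\prod_{i\in D}x_i$ and $\operatorname{supp}v=\{i:v_i\neq0\}$. The letter $C$ denotes positive constants that may change from line to line. The published results that we use are stated in the Appendix.

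## II. Preliminaries on tensors and hypergraphs

Throughout, $k\ge3$ and $\mathscr H=(\mathcal V,\mathcal E,w)$ is a connected hypergraph on $\mathcal V=\{1,\dots,n\}$, $n\ge k$. Each hyperedge $e$ is a set of $k$ nodes and has a weight $w_e>0$. The supersymmetric adjacency tensor $B$ is normalized by
$$(Bx^{k-1})_i=\sum_{e\ni i}w_e\,x^{e\setminus\{i\}}.$$
The *degree* of a node is the number of hyperedges that contain it, regardless of their weights.

The *incidence graph* is the bipartite graph that joins each hyperedge to its nodes. A *cycle* of $\mathscr H$ is a cycle of this graph, so two hyperedges with two common nodes already form a cycle. A *hypertree* is a connected hypergraph without cycles. A *sunflower* consists of one or more hyperedges that share one node, the *core*, and are otherwise disjoint.

Two distinct nodes are adjacent if some hyperedge contains both. We write $N_r(U)$ for the set of nodes at distance at most $r$ from $U$, and $N_r(o)$ for the ball around a node $o$. A set of nodes *spans* the hyperedges contained in it and the cycles that these form. It is *closed* if it contains every hyperedge that meets it in at least two nodes.

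**Lemma 1.** If $N_\ell(o)$ spans at most $c$ cycles, then at most $c$ of the balls $N_0(o),\dots,N_{\ell-1}(o)$ fail to be closed.

*Proof.* If $N_r(o)$ is not closed, some hyperedge $e\not\subset N_r(o)$ has two nodes in it. The hyperedges spanned by $N_r(o)$ connect these two nodes. Hence $e$ lies on a cycle that is spanned by $N_{r+1}(o)$ but not by $N_r(o)$. Different values of $r$ give different cycles. ∎

For an integer $d\ge2$, define
$$q=(d-1)(k-1),\qquad \Lambda=k-2+2\sqrt q,\qquad \theta_*=\frac{\Lambda-d}{d(k-2)}.\tag{1}$$
Since $2\sqrt q<q+1$, we have $\Lambda<d(k-1)$ and $\theta_*<1$. Moreover,
$$\Lambda-d=2(k-2)-\big(\sqrt{d-1}-\sqrt{k-1}\big)^2.$$
As $k-1\le2(k-2)$, it follows that $\theta_*$ has the sign of $d_k-d$, where
$$d_k=3k-4+2\sqrt{2(k-1)(k-2)}.$$
For example, $d_3=9$, $d_4\approx14.93$ and $d_5\approx20.80$.

## III. Explosion profiles of Metzler-tensor-based systems

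We consider the system
$$\dot x=Ax^{k-1}+Mx+b,\qquad A=B-S,\qquad x(0)\ge\mathbf 0.\tag{2}$$
Here $S$ is a diagonal tensor with entries $s_i\ge0$, $M$ is a Metzler matrix, and $b\ge\mathbf 0$. The matrix $M$ describes linear decay and pairwise interactions. It need not be symmetric or sparse. The nonnegative orthant is positively invariant, because $x\ge\mathbf 0$ and $x_i=0$ imply $\dot x_i\ge0$.

A solution *explodes* if its maximal existence time $T$ is finite. Its *explosion set* is
$$\mathcal X=\{i:\ \sup_{t<T}x_i(t)=\infty\}.$$
A property holds for *almost every explosion* if the initial conditions of the explosions that violate it form a Lebesgue null set.

We have $Ax^{k-1}=\nabla F(x)$ with
$$F(x)=\sum_e w_ex^e-\frac1k\sum_i s_ix_i^k.$$
A *profile* is a unit vector $v\ge\mathbf 0$ such that $Av^{k-1}=\sigma v$ for some $\sigma>0$. It is *stable* if $h^\top\nabla^2F(v)h\le\sigma\|h\|^2$ for all $h\perp v$. It is *strictly stable* if this inequality is strict for $h\neq\mathbf 0$. These are the second-order conditions used in [7].

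The next theorem is preparatory. It adapts standard arguments for gradient flows (cf. [6], [16]) to the presence of the term $Mx+b$.

**Theorem 1.** Consider (2).

a) If $y\ge\mathbf 0$ and $F(y)>0$, the solution from every sufficiently large multiple of $y$ explodes. When $S=0$, this applies to every $y>\mathbf 0$.

b) Every explosion has a profile $v$, in the sense that
$$\big((k-2)\sigma(T-t)\big)^{1/(k-2)}x(t)\to v\quad\text{as }t\uparrow T.\tag{3}$$

c) Almost every explosion has a stable profile.

d) Every strictly stable profile is attained from a nonempty open set of positive initial conditions.

*Proof.* Put $\eta=1/\|x\|$ and $y=\eta x$, and change time by $d\tau=\eta^{2-k}dt$. Let $g(y)=\nabla F(y)-kF(y)y$ be the gradient of $F$ on the unit sphere. Then
$$y'=g(y)+p,\qquad \eta'=-\eta\,\big(kF(y)+p_0\big),\tag{4}$$
where
$$p=\eta^{k-2}(I-yy^\top)(My+\eta b),\qquad p_0=\eta^{k-2}y^\top(My+\eta b).$$
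For $0<\eta\le1$, both $\|p\|$ and $|p_0|$ are at most $\varepsilon:=c\,\eta^{k-2}$, where $c=1+\|M\|+\|b\|$.

Let $\Psi=F(y)-\varepsilon$ and $\Omega=\{0<\eta<1,\ \Psi>0\}$. In $\Omega$ we have $kF+p_0\ge2F$, and therefore $\varepsilon'\le-2F\varepsilon$. Thus
$$\Psi'\ge\|g\|^2-\|g\|\varepsilon+2F\varepsilon\ge\tfrac12\|g\|^2+F\varepsilon>0.\tag{5}$$
Hence $\Omega$ is positively invariant. Along an orbit in $\Omega$, $F(y)$ is bounded below by a positive constant, so $\eta$ decays exponentially in $\tau$. It follows that $\int\eta^{k-2}d\tau<\infty$, which is an explosion. This proves a).

Whenever $\eta<1$ and $\Psi\le0$, we have $\frac{d}{dt}\log\|x\|\le(k+1)c$. Therefore every explosion enters $\Omega$. There $\Psi$ increases to a limit $F_\infty>0$, and $F(y)\to F_\infty$. Put $H=F_\infty-\Psi>0$. For large $\tau$, Lemma A1 and (5) give
$$H^\beta\le C(\|g\|+\sqrt\varepsilon),\qquad (\|g\|+\sqrt\varepsilon)^2\le-CH',$$
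with $\beta\in[\frac12,1)$. Consequently,
$$\|y'\|\le\|g\|+\sqrt\varepsilon\le-C(H^{1-\beta})'.$$
So $\|y'\|$ and $\|g\|$ are integrable, and $y$ converges to a point $v$ with $g(v)=\mathbf 0$. This is a profile with $\sigma=kF_\infty$. Since $\frac{d}{dt}\eta^{k-2}=-(k-2)(kF+p_0)\to-(k-2)\sigma$, we obtain (3).

System (4) is smooth on the product of the sphere and $\mathbb R$. After a cutoff outside $|\eta|\le1$, its flow is complete. Its linearization at $(v,0)$ is block triangular, with diagonal blocks $(\nabla^2F(v)-\sigma I)|_{v^\perp}$ and $-\sigma$.

If $v$ is not stable, there is a positive eigenvalue, and Lemma A2 applies to the time-one map. Countably many of the neighborhoods given by that lemma cover all such equilibria. An orbit that converges to one of these equilibria eventually stays in one of the neighborhoods, and so meets one of countably many submanifolds of positive codimension. These orbits therefore fill a null set. An explosion whose profile is not stable lies in this null set at some rational time $t$. The flow maps of (2) are local diffeomorphisms, so c) follows.

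If $v$ is strictly stable, then $(v,0)$ is a sink. Its basin contains a nonempty open subset of $\Omega\cap\{y>\mathbf 0\}$, which proves d). ∎

By (3), $\operatorname{supp}v\subset\mathcal X$. A node outside the support may still diverge at a slower rate. The next lemma limits this effect, in the spirit of the nondegeneracy theorem for blow-up in heat equations [17].

**Lemma 2.** Consider an explosion with profile $v$, and let $U$ be closed.

a) If $k\ge4$ and $\operatorname{supp}v\subset U$, then $\mathcal X\subset U$.

b) If $k=3$, $M$ is diagonal and $N_1(\operatorname{supp}v)\subset U$, then $\mathcal X\subset N_1(U)$.

*Proof.* Let $\xi=(T-t)^{-1/(k-2)}$ and $m=1+\sum_{i\notin U}x_i$. By (3), $\|x\|=O(\xi)$ and $m=o(\xi)$. A hyperedge through a node outside $U$ has at most one node in $U$.

a) It follows that $\dot m\le C\xi m^{k-2}+C\xi$ near $T$. Hence
$$\tfrac{d}{dt}\log m\le C\xi m^{k-3}=o\big((T-t)^{-1}\big).$$
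So $m=O((T-t)^{-\epsilon})$ for every $\epsilon>0$. Since $1/(k-2)<1$, the function $\xi m^{k-3}$ is then integrable, and $m$ is bounded.

b) Let $m_0=1+\sum_{i\notin\operatorname{supp}v}x_i$, so that $m_0=o((T-t)^{-1})$. A hyperedge through a node outside $U$ avoids $\operatorname{supp}v$. Therefore $\dot m\le Cm_0m$, and $m=O((T-t)^{-1/3})$. If $i\notin N_1(U)$, every hyperedge through $i$ avoids $U$. Then $\dot x_i\le Cm^2$, which is integrable. ∎

We now write stability in probabilistic form. Let $v$ be a profile, and put
$$W=\sum_e w_ev^e,\qquad \theta(v)=\frac{\sum_i s_iv_i^k}{kW},\qquad \pi(D)=\sum_{i\in D}v_i^2.$$
Multiplying the eigenvalue equation by $v_i$ gives
$$\sum_{e\ni i}w_ev^e=\sigma v_i^2+s_iv_i^k.\tag{6}$$
Summing over $i$ shows that $W>0$ and $\sigma=kW(1-\theta(v))$. We call a hyperedge *active* if $v^e>0$. By (6), $\operatorname{supp}v$ is the union of the active hyperedges.

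Choose a hyperedge $e$ with probability $w_ev^e/W$, and then a uniformly random ordered pair $(X,Y)$ of distinct nodes of $e$. Since $\nabla^2F(v)v=(k-1)\sigma v$, a stable profile satisfies
$$h^\top\nabla^2F(v)h\le\sigma\|h\|^2+(k-2)\sigma(v^\top h)^2\quad\text{for all }h.$$
With $h_i=v_if_i$, this reads
$$k(k-1)W\,\mathbb E[f_Xf_Y]-(k-1)\sum_i s_iv_i^kf_i^2\le\sigma\sum_i v_i^2f_i^2+(k-2)\sigma\Big(\sum_i v_i^2f_i\Big)^2.\tag{7}$$
If $S=0$, then $\sigma=kW$, and both $X$ and $Y$ have law $\pi$ by (6). In that case (7) says that the symmetric bilinear form
$$Q(f,h)=\mathbb E[f_Xh_X]+(k-2)\,\mathbb E[f_X]\,\mathbb E[h_X]-(k-1)\,\mathbb E[f_Xh_Y]\tag{8}$$
is positive semidefinite. Equivalently, the random walk $X\to Y$ has second eigenvalue at most $1/(k-1)$.

**Remark 1.** Irreducibility in the sense used in [2] would force every profile to be positive. The tensor $B$ is never irreducible in that sense, because $B_{ij\cdots j}=0$. Connectivity gives only weak irreducibility. This guarantees a positive H-eigenvector centrality [18], but it does not guarantee positive profiles.

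## IV. Explosions on hypertrees

In this section, $S=0$. We first evaluate (8) on indicator vectors.

**Lemma 3.** Let $v$ be a profile. Suppose that every active hyperedge that meets a set $D$ has at least $k-1$ nodes in $D$. Then
$$Q(\mathbf 1_D,\mathbf 1_D)\le(k-2)\pi(D)^2.$$
If $\pi(D)>0$, equality requires that $k=3$ and that $D$ spans no active hyperedge.

*Proof.* Given the chosen hyperedge and given $X\in D$, we have $Y\in D$ with probability at least $(k-2)/(k-1)$. This probability is one if the hyperedge lies in $D$. Hence
$$Q(\mathbf 1_D,\mathbf 1_D)\le(k-2)\pi(D)^2-(k-3)\pi(D),$$
and the inequality is strict if $D$ spans an active hyperedge. ∎

**Lemma 4.** Let $v$ be a stable profile whose active hyperedges form no cycle. If $k\ge4$, there is exactly one active hyperedge. If $k=3$, the active hyperedges form a sunflower.

*Proof.* Suppose that there are at least two active hyperedges. As they form no cycle, there are an active hyperedge $e$ and a node $u\in e$ such that no other active hyperedge meets $D_1=e\setminus\{u\}$. Let $D_2=\operatorname{supp}v\setminus e$. Both sets have positive mass and satisfy the assumption of Lemma 3. No active hyperedge meets both, so
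$$Q(\mathbf 1_{D_1},\mathbf 1_{D_2})=(k-2)\pi(D_1)\pi(D_2).$$
The Cauchy–Schwarz inequality for $Q$ now forces equality in Lemma 3 for both sets. Thus $k=3$ and every active hyperedge contains $u$. Since there is no cycle, these hyperedges are otherwise disjoint. ∎

**Lemma 5.** Let $k\ge4$, and let the hyperedge $e$ be closed. Then the solutions from a nonempty open set of initial conditions explode with $\mathcal X=e$.

*Proof.* Let $v=\mathbf 1_e/\sqrt k$. Every other hyperedge has at least three nodes outside $e$, so it contributes nothing to $\nabla F(v)$ or $\nabla^2F(v)$. Hence $v$ is a profile with $\sigma=w_ek^{1-k/2}$. The Hessian equals $\sigma(\mathbf 1\mathbf 1^\top-I)$ on the coordinates in $e$ and vanishes elsewhere. Its eigenvalues on $v^\perp$ lie in $\{-\sigma,0\}$, so $v$ is strictly stable. Now apply Theorem 1d) and Lemma 2a). ∎

**Theorem 2.** Consider (2) with $S=0$ on a hypertree with arbitrary degrees and weights.

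a) If $k\ge4$, the explosion set of almost every explosion is a single hyperedge $e$, and
$$x_i(t)\sim\big((k-2)w_e(T-t)\big)^{-1/(k-2)}\quad\text{for }i\in e.$$
Every hyperedge occurs for a nonempty open set of initial conditions.

b) If $k=3$, the profile of almost every explosion is supported on a sunflower. If moreover $M$ is diagonal, every node at distance more than three from the core stays bounded.

*Proof.* By Theorem 1c), we may assume that the profile is stable, so Lemma 4 applies. Hyperedges are closed, and so are balls of radius two, by Lemma 1.

If $k\ge4$ and $e$ is the active hyperedge, then (6) gives $v=\mathbf 1_e/\sqrt k$ and $\sigma=w_ek^{1-k/2}$. The claims follow from (3), Lemma 2a) and Lemma 5. If $k=3$ and $u$ is the core, apply Lemma 2b) with $U=N_2(u)$. ∎

**Example 1.** Take the unweighted 4-uniform sunflower with five petals pictured in [2], [4], with $S=0$, $M=0$ and $b=\mathbf 0$. Its centrality treats all petals equally. If the three outer nodes of petal $j$ have a common value $\alpha_j>0$, then
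$$\dot x_u=\sum_j\alpha_j^3,\qquad \dot\alpha_j=x_u\alpha_j^2.$$
Hence $1/\alpha_j-1/\alpha_1$ is constant. If $\alpha_1(0)>\alpha_j(0)$, then $\alpha_j(t)<\big(1/\alpha_j(0)-1/\alpha_1(0)\big)^{-1}$ for all $t<T$. An arbitrarily small initial advantage therefore decides which petal explodes.

## V. Localization below the critical degree

We now allow cycles. The law $\pi$ may be very uneven, so we need an Alon–Boppana construction that does not depend on it. The following one combines the classical radial test functions [11], [12] with the device of using one such function per node (cf. [13], [19]).

**Lemma 6.** Let all degrees be at most $d$, and let $L\ge1$ be an integer. There are unit vectors $\phi_i$, $i\in\mathcal V$, in a Euclidean space such that $\phi_i\perp\phi_j$ whenever $\operatorname{dist}(i,j)>2L$, and
$$\phi_i^\top\phi_j\ge\kappa_L:=\frac{\Lambda-2\sqrt q/L}{d(k-1)}\quad\text{for adjacent }i,j.$$

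*Proof.* Consider first the infinite $d$-regular $k$-uniform hypertree $\mathscr T$. It has $n_\ell=d(k-1)q^{\ell-1}$ nodes at distance $\ell\ge1$ from a node $u$. Define $\psi_u(z)=(Ln_\ell)^{-1/2}$ if $\operatorname{dist}(u,z)=\ell\in\{1,\dots,L\}$, and $\psi_u(z)=0$ otherwise. This is a unit vector.

Let $u\neq u'$ lie in a hyperedge. Its removal splits $\mathscr T$ into $k$ branches. The branch of $u$ has $q^\ell$ nodes at distance $\ell$ from $u$ and $\ell+1$ from $u'$, and the branch of $u'$ is symmetric. Each of the other $k-2$ branches has $q^{\ell-1}$ nodes at distance $\ell$ from both. Therefore
$$\psi_u^\top\psi_{u'}=2\sum_{\ell=1}^{L-1}\frac{q^\ell}{L\sqrt{n_\ell n_{\ell+1}}}+(k-2)\sum_{\ell=1}^{L}\frac{q^{\ell-1}}{Ln_\ell}=\kappa_L.$$

Next, enlarge $\mathscr H$ by repeatedly attaching a hyperedge with $k-1$ new nodes to every node of degree less than $d$. This gives a connected, possibly infinite, $d$-regular hypergraph, and distances between the old nodes are unchanged. The universal cover of its incidence graph is the incidence graph of $\mathscr T$. Let $P$ be the covering map. For $i\in\mathcal V$, choose a lift $u$ of $i$ and put
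$$\phi_i(z)=\Big(\sum_{\tilde z\in P^{-1}(z)}\psi_u(\tilde z)^2\Big)^{1/2}.$$
The choice of $u$ is irrelevant, since deck transformations act transitively on fibers. The vector $\phi_i$ has unit norm and is supported within distance $L$ of $i$. This gives the orthogonality. Adjacent nodes have adjacent lifts, and the Cauchy–Schwarz inequality on each fiber gives $\phi_i^\top\phi_j\ge\psi_u^\top\psi_{u'}$. ∎

**Proposition 1.** Let all degrees be at most $d$, and let the gains $s_i\ge0$ be arbitrary. For every stable profile $v$ and every integer $L\ge1$, there is a node $o$ with
$$\pi\big(N_{2L}(o)\big)\ge\theta_*-\theta(v)-\frac2L.$$

*Proof.* Write $\theta=\theta(v)$ and $\Pi=\sum_{i,j}v_i^2v_j^2\,\phi_i^\top\phi_j$. By Lemma 6, $0\le\Pi\le\max_o\pi(N_{2L}(o))$. Apply (7) with $f_i=\phi_i(z)$, sum over $z$, and divide by $kW$. This gives
$$(k-1)(\kappa_L-\theta)\le(1-\theta)\big(1+(k-2)\Pi\big).$$
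Since $0\le\theta<1$, we obtain
$$\Pi\ge\frac{(k-1)\kappa_L-1}{k-2}-\theta=\theta_*-\theta-\frac{2\sqrt q}{d(k-2)L}.$$
Finally, $2\sqrt q\le d\sqrt{k-1}\le2d(k-2)$. ∎

We can now state the main result.

**Theorem 3.** Consider (2) with $S=0$. Suppose that all degrees are at most $d$, where $2\le d<d_k$, and let $R=\lceil12/\theta_*\rceil$. For every stable profile $v$, there is a node $o$ such that
$$\sum_{i\notin N_{R+j}(o)}v_i^2\le\Big(\frac23\Big)^j\qquad\text{for all integers }j\ge0.\tag{9}$$
In particular, $v=\lim_{t\uparrow T}x(t)/\|x(t)\|$ satisfies (9) for almost every explosion. The radius $R$ depends only on $d$ and $k$.

*Proof.* Let $L=\lceil4/\theta_*\rceil\le5/\theta_*$. Proposition 1 gives a node $o$ with $\pi(N_{2L}(o))\ge\theta_*/2$. Put $D_r=\mathcal V\setminus N_r(o)$ and $t_r=\pi(D_r)$.

If $Y\in D_{r+1}$, then both $X$ and $Y$ lie in $D_r$. Hence $Q(\mathbf 1_{D_r},\mathbf 1_{D_r})\ge0$ implies
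$$t_{r+1}\le\frac{t_r+(k-2)t_r^2}{k-1}\le\frac{t_r+t_r^2}{2}.$$
For $r\ge2L$, the ratios $O_r=t_r/(1-t_r)$ therefore satisfy
$$O_{r+1}\le\frac{1+t_r}{2+t_r}\,O_r\le\frac23\,O_r.$$
Let $a=2/\theta_*$. Then $O_{2L}\le a$ and $R-2L\ge a$, so $O_R\le a(2/3)^a\le1$. Since $t_r\le O_r$, (9) follows. ∎

If short cycles are rare, the tail in (9) vanishes after finitely many steps, and distant nodes stay bounded.

**Theorem 4.** Under the assumptions of Theorem 3, the following hold.

a) Suppose that every ball of radius $R+8$ spans at most one cycle, and that $M$ is diagonal if $k=3$. Then the explosion set of almost every explosion lies in one such ball. In particular, $|\mathcal X|\le(dk)^{R+8}$.

b) If no ball of radius $R+8$ spans a cycle, all conclusions of Theorem 2 hold.

*Proof.* Let $v$ be a stable profile, and keep the notation of the preceding proof. In both cases, Lemma 1 gives $r\in\{R+2,R+5\}$ such that $N_r(o)$, $N_{r+1}(o)$ and $N_{r+2}(o)$ are all closed. Lemma 3 then applies to $D_r$ and $D_{r+1}$. Furthermore,
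$$Q(\mathbf 1_{D_r},\mathbf 1_{D_{r+1}})=t_{r+1}+(k-2)t_rt_{r+1}-(k-1)t_{r+1}=-(k-2)t_{r+1}(1-t_r).$$
The Cauchy–Schwarz inequality yields $t_{r+1}(1-t_r)\le t_rt_{r+1}$. By (9), $t_r\le4/9$. Therefore $t_{r+1}=0$, that is, $\operatorname{supp}v\subset N_{r+1}(o)$.

For a), Lemma 2 with $U=N_{r+2}(o)$ gives $\mathcal X\subset N_{r+3}(o)\subset N_{R+8}(o)$.

For b), the active hyperedges are spanned by $N_{r+1}(o)$, so they form no cycle. All hyperedges and all balls of radius two are closed. These are the only properties of hypertrees used in the proof of Theorem 2. ∎

**Remark 2.** For $k=4$, degrees at most 14 and no short cycles, almost every explosion thus involves exactly four nodes. This holds even if the pairwise layer $M$ is a complete graph with large weights.

## VI. Network-wide explosions at and above the critical degree

In this section, we show that the bound $d<d_k$ cannot be relaxed. Consider an unweighted $d$-regular hypergraph. We allow repeated hyperedges, since merging them gives a hypergraph with integer weights and degrees at most $d$. As $B\mathbf 1^{k-1}=d\mathbf 1$, the H-eigenvector centrality is uniform.

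For $i\ne j$, let $K_{ij}$ count the hyperedges that contain both $i$ and $j$, and let $K_{ii}=0$. Write $\lambda_2(K)$ for the second largest eigenvalue of $K$. If all $s_i$ equal $s\in[0,d)$, then
$$\nabla F(\mathbf 1)=(d-s)\mathbf 1,\qquad \nabla^2F(\mathbf 1)=K-(k-1)sI.$$
By homogeneity, $\mathbf 1/\sqrt n$ is a profile, and it is strictly stable if and only if
$$\lambda_2(K)<d+(k-2)s.\tag{10}$$
The next lemma is the construction of [15]. We record that it gives a strict inequality, which matters when $d=d_k$.

**Lemma 7.** For all $d\ge2$ and $k\ge3$, there are arbitrarily large connected $d$-regular $k$-uniform hypergraphs, possibly with repeated hyperedges, such that $\lambda_2(K)<\Lambda$.

*Proof.* Let $\gamma=\sqrt{d-1}+\sqrt{k-1}$, so that $\gamma^2=d+\Lambda<dk$. If $Z$ is the incidence matrix, then $ZZ^\top=K+dI$. It therefore suffices to find large $(d,k)$-biregular bipartite graphs whose second eigenvalue is less than $\gamma$. Such graphs are connected, because $\gamma<\sqrt{dk}$.

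The complete bipartite graph with parts of sizes $k$ and $d$ is one example. Given any example, Lemma A3 provides a 2-lift whose new eigenvalues are at most the spectral radius of a finite subtree of the $(d,k)$-biregular tree. This subtree is a proper subgraph of a larger finite subtree. By the Perron–Frobenius theorem, its spectral radius is therefore strictly less than $\gamma$. Iterating the lift completes the proof. ∎

**Theorem 5.** Let $d\ge d_k$ be an integer. There are arbitrarily large connected weighted $k$-uniform hypergraphs, with degrees at most $d$, that have the following property. For $S=0$ and every choice of $M$ and $b$ in (2), the solutions from a nonempty open set of initial conditions explode with profile $\mathbf 1/\sqrt n$. For these solutions, $\mathcal X=\mathcal V$.

*Proof.* Since $d\ge d_k$, we have $\Lambda\le d$. The hypergraphs of Lemma 7 satisfy (10) with $s=0$, so Theorem 1d) applies. ∎

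**Example 2.** For $k=3$ and $d=9$, start the lifts from a Steiner triple system on 19 nodes. It has $K=\mathbf 1\mathbf 1^\top-I$ and $\lambda_2(K)=-1<\Lambda=9$. We obtain unweighted 9-regular hypergraphs on $19\cdot2^m$ nodes, without repeated hyperedges, on which the centrality is a strictly stable profile. If instead all degrees are at most 8, Theorem 3 shows that every stable profile is localized, whatever the hypergraph and its weights.

## VII. Feedback control

We now regard $-Sx^{k-1}$ as a decentralized feedback. With equal gains, this is the self-information controller of [2]. Along an explosion, $\theta(v)$ is the limit of $x^\top Sx^{k-1}/x^\top Bx^{k-1}$. It is thus the fraction of the power supplied by the hyperedges that the controller removes.

**Theorem 6.** Let $2\le d<d_k$.

a) Consider any sequence of $k$-uniform hypergraphs with degrees at most $d$, with arbitrary weights and gains. If $v^{(m)}$ are stable profiles with $\max_i v_i^{(m)}\to0$, then
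$$\liminf_{m\to\infty}\theta(v^{(m)})\ge\theta_*=\frac{k-2+2\sqrt{(d-1)(k-1)}-d}{d(k-2)}.$$

b) This bound is attained. On the hypergraphs of Lemma 7, with all gains equal to $d\theta_*$, the profile $v=\mathbf 1/\sqrt n$ is strictly stable and $\theta(v)=\theta_*$.

*Proof.* For fixed $L$, we have $\pi(N_{2L}(o))\le(dk)^{2L}\max_i v_i^2$, which tends to zero along the sequence. Proposition 1 gives $\liminf\theta(v^{(m)})\ge\theta_*-2/L$. Letting $L\to\infty$ proves a).

For $s=d\theta_*<d$, the right-hand side of (10) equals $\Lambda$, and $\theta(\mathbf 1/\sqrt n)=s/d$. This proves b). ∎

**Example 3.** Let $k=d=3$, so that $\theta_*=2/3$. Take the hypergraphs of Lemma 7 with $M=0$, $b=\mathbf 0$ and a common gain $s$. For $s=0$, almost every explosion is localized. For $2\le s<3$, an open set of solutions explodes along the centrality. For $s>3$, the Lyapunov function $\max_i x_i$ of [2] shows that the origin is globally asymptotically stable in the orthant. A gain that is too small to stabilize the system can therefore allow the explosion to spread evenly over the network.

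## VIII. Application to random regular hypergraphs

The same threshold governs typical regular hypergraphs.

**Corollary 1.** Fix $d\ge k\ge3$. Let $\mathscr H$ be a uniformly random $d$-regular $k$-uniform hypergraph on $n$ nodes without repeated hyperedges, where $k$ divides $nd$. Let $S=0$. The following hold with probability tending to one as $n\to\infty$.

a) Let $d<d_k$. For all weights, all $b$ and all $M$ (diagonal if $k=3$), almost every explosion involves at most $(dk)^{R+8}$ nodes.

b) Let $d>d_k$, and let all weights equal one. For all $M$ and $b$, the solutions from a nonempty open set of initial conditions explode at all $n$ nodes, with profile $\mathbf 1/\sqrt n$.

*Proof.* By Lemma A4, with probability tending to one, $\lambda_2(K)\le\Lambda+o(1)<d(k-1)$, so $\mathscr H$ is connected. By the same lemma, every ball of radius $R+8$ spans at most one cycle in case a), and Theorem 4a) applies. In case b), $\Lambda<d$, so (10) holds with $s=0$ and Theorem 1d) applies. ∎

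## IX. Further discussion

### A. Z-eigenvector centrality

For $S=0$, a positive profile is, up to scaling, a Z-eigenvector centrality in the sense of [4]. An unstable example is given there. Our results show that instability is the rule on two large classes. By Lemma 4, a hypertree has no stable Z-eigenvector centrality unless it is a single hyperedge or a 3-uniform sunflower. By the proof of Theorem 4, none exists under the degree and cycle assumptions of Theorem 4a) once $n>(dk)^{R+8}$.

### B. The role of the assumptions

Theorem 4 needs an assumption on cycles. If the hyperedges are $\{i,i+1,i+2\}$ and $S=0$, then two consecutive positive entries of a profile force all entries to be positive. Every node then diverges, although (9) still holds.

For $k=3$, the restriction on $M$ is also needed. If $S=0$, $M_{ij}>0$ with $i\neq j$, and $v_j>0$, then $\dot x_i\ge M_{ii}x_i+c/(T-t)$ near $T$ for some $c>0$. Hence $x_i$ diverges.

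Finally, the degree threshold is specific to undirected hypergraphs. Consider $\dot x_i=x_{2i}x_{2i+1}$, with indices modulo $n=2^m$. Each node belongs to at most three directed hyperedges. The Jacobian $J$ at $\mathbf 1$ satisfies $J^m=\mathbf 1\mathbf 1^\top$, so its eigenvalues on $\mathbf 1^\perp$ vanish. The uniform direction is therefore attracting for every $m$.

## X. Conclusions

We have studied where a positive system on a connected undirected hypergraph diverges. Without diagonal feedback and below the degree $d_k$, almost every explosion is exponentially localized. If in addition $k\ge4$ and there are no short cycles, it is confined to one hyperedge. From the degree $d_k$ on, arbitrarily large networks can explode along their centrality. Below it, a stable spread-out explosion requires feedback that asymptotically removes at least the fraction $\theta_*$ of the supplied power, and this fraction is sharp.

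Two questions are left open. Above the threshold, local and network-wide explosions can coexist (Lemma 5), and we have not compared the sizes of their basins. We have also not classified the explosion sets when $S\neq0$.

## References

[1] C. Bick, E. Gross, H. A. Harrington, and M. T. Schaub, "What are higher-order networks?" *SIAM Review*, vol. 65, 2023.

[2] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "On Metzler positive systems on hypergraphs," arXiv:2401.03652, 2024.

[3] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[4] A. R. Benson, "Three hypergraph eigenvector centralities," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[5] C. Chen, "Explicit solutions and stability properties of homogeneous polynomial dynamical systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

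[6] A. Kumar and J. Haupt, "Early directional convergence in deep homogeneous neural networks for small initializations," arXiv preprint, 2024.

[7] T. G. Kolda and J. R. Mayo, "Shifted power method for computing tensor eigenpairs," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[8] V. Nikiforov, "Analytic methods for uniform hypergraphs," *Linear Algebra Appl.*, vol. 457, 2014.

[9] R. Ferreira, P. Groisman, and J. D. Rossi, "Numerical blow-up for the porous medium equation with a source," *Numer. Methods Partial Differential Equations*, vol. 20, 2004.

[10] R. van der Hofstad, M. Holmes, A. Kuznetsov, and W. Ruszel, "Strongly reinforced Pólya urns with graph-based competition," *Ann. Appl. Probab.*, vol. 26, 2016.

[11] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, vol. 91, 1991.

[12] K. Feng and W.-C. W. Li, "Spectra of hypergraphs and applications," *J. Number Theory*, vol. 60, 1996.

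[13] N. Srivastava and L. Trevisan, "An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," in *Proc. SODA*, 2018.

[14] A. Polyanskii and R. Sadykov, "Alon–Boppana-type bounds for weighted graphs," arXiv:2305.07560, 2023.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[16] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[17] Y. Giga and R. V. Kohn, "Nondegeneracy of blowup for semilinear heat equations," *Comm. Pure Appl. Math.*, vol. 42, 1989.

[18] S. Friedland, S. Gaubert, and L. Han, "Perron–Frobenius theorem for nonnegative multilinear forms and extensions," *Linear Algebra Appl.*, vol. 438, 2013.

[19] E. Csóka, B. Gerencsér, V. Harangi, and B. Virág, "Invariant Gaussian processes and independent sets on regular graphs of large girth," *Random Structures Algorithms*, vol. 47, 2015.

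[20] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES notes, 1965.

[21] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[22] G. Brito, I. Dumitriu, and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," *Combin. Probab. Comput.*, vol. 31, 2022; arXiv:1804.07808.

[23] I. Dumitriu and Y. Zhu, "Spectra of random regular hypergraphs," *Electron. J. Combin.*, vol. 28, 2021; arXiv:1905.06487.

## Appendix

The first lemma is the Łojasiewicz gradient inequality, made uniform on a level set by compactness.

**Lemma A1** ([20]). Let $F$ be real analytic on the unit sphere, with gradient $g$, and let $F_\infty\in\mathbb R$. There are $\beta\in[\frac12,1)$ and $C,\delta>0$ such that $|F(y)-F_\infty|^\beta\le C\|g(y)\|$ whenever $|F(y)-F_\infty|<\delta$.

**Lemma A2** ([21, Theorem III.7]). Suppose that the derivative of a smooth diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has an open neighborhood such that the points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

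**Lemma A3** ([15]). Every finite connected graph has a 2-lift whose spectrum consists of the old eigenvalues and of new eigenvalues that do not exceed the largest root of the matching polynomial of the graph. This root is at most the spectral radius of a path tree of the graph, which is a finite subtree of its universal cover. The $(d,k)$-biregular tree has spectral radius $\sqrt{d-1}+\sqrt{k-1}$.

**Lemma A4** ([22], [23]). Fix $d\ge k\ge3$ and $\ell\ge1$. With probability tending to one, a uniformly random $d$-regular $k$-uniform hypergraph without repeated hyperedges satisfies $\lambda_2(K)\le\Lambda+o(1)$, and every ball of radius $\ell$ in its incidence graph contains at most one cycle.

The two assertions of Lemma A4 are the spectral gap theorem and the tangle-free lemma of [22] for random biregular bipartite graphs. They carry over to hypergraphs because, as shown in [23], such a graph has no repeated hyperedge with probability tending to one.
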